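# Optimal Number of Iterations for Nonsmooth Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic program can have a smooth objective function and yet nonsmooth sample average problems. We determine how many iterations such problems require when an iteration reveals the value and a subgradient of the sample average at one point. We fix the dimension, take the random function to be convex with a light-tailed Lipschitz constant, and assume that its expectation has a Lipschitz, positive definite Hessian near the solution. After a warm start that asymptotically costs less than one iteration, $n$ iterations reduce the optimization error for a sample of size $m$ to $m^{-2+2^{-n}}$, up to logarithmic factors. If the random function is piecewise linear with diffuse kinks, then $\log_2\log m+O_p(1)$ iterations solve the problem exactly. For a class of random hinge functions, which includes conditional value-at-risk models with normal returns, we prove that no algorithm using such iterations improves the exponent for any fixed $n$, or the leading term $\log_2\log m$, even if it knows the probability distribution.

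## 1 Introduction

The sample average approximation (SAA) approach replaces the expectation in a stochastic program by an average over $m$ scenarios and passes the result to a deterministic optimization algorithm; see Chapter 5 of [14]. Every iteration processes all the scenarios, so the number of iterations determines how large a sample one can afford.

Royset and Szechtman [13] study this trade-off under a computing budget $c$. They take the convergence regime of the algorithm as given. The resulting estimators of the optimal value converge at rates $c^{-p/(2p+1)}$, $(c/\log c)^{-1/2}$, and $(c/\log\log c)^{-1/2}$ for sublinear (with error $n^{-p}$), linear, and superlinear algorithms, respectively. Their nonsmooth example, a conditional value-at-risk model solved by the subgradient method, falls in the first regime and has rate $c^{-1/4}$.

A sample average, however, is a random function whose kinks are numerous and small. This raises a question about the problem itself: what is the best convergence regime that any algorithm can have on a nonsmooth sample average problem? We answer it for convex programs with a smooth and locally strongly convex expectation. As in [13], the program is fixed, the sample size tends to infinity, and the algorithm works with the sample average as a whole. Methods that inspect and discard individual scenarios, such as the fast methods for $\ell_1$-regression in [12, 18], are outside our scope. So is stochastic approximation [8], which attains the rate $c^{-1/2}$ without solving a sample average problem.

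The closest study is that of Chen, Fu, Tu, and Zhang [4]. For convex functions of a random residual and for finite maxima of random affine functions, they bound the increments of sample subgradients. They deduce that $O(\log m)$ subgradient steps come within distance $O(d\log m/m)$ of a sample solution, where $d$ is the dimension. Our Proposition 1 is a version of their increment bound for arbitrary convex functions, with extra logarithms and fixed $d$. Classical cutting plane methods also guarantee accuracy polynomial in $1/m$ after $O(\log m)$ iterations [9]. Variable-sample schemes for two-stage programs, such as [10], take the rate of the inner algorithm as an input.

The mechanism behind our upper bounds is known in one dimension. Finding a sample quantile from rank information is a search in a random ordered table. Interpolation search does this in about $\log_2\log m$ probes [11, 17], which is optimal [17], and the order persists for unknown smooth distributions [16]. In statistics, Bahadur's representation [1] describes the error after one Newton step toward a sample quantile. Jurečková and Malý [6] obtain rates for a fixed number of steps in location problems with discontinuous scores. Chen, Liu, and Zhang [5] use repeated smoothed Newton steps to reach statistical accuracy in quantile regression.

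We establish three results, each in every fixed dimension.

1. For convex Lipschitz random functions, a Newton-type algorithm with an inexpensive warm start has optimization error $m^{-2+2^{-n}}$ after $n$ iterations, up to logarithmic factors. Each iteration takes the square root of $m^2$ times the error, which is none of the three regimes of [13].
2. For random hinge functions with a nondegenerate distribution, this error is optimal up to logarithmic factors for all $n\le\log_2\log m-\log_2\log\log m-5$. The bound covers adaptive randomized algorithms that see exact values and subgradients and know the distribution.
3. For piecewise linear random functions with diffuse kinks, $\log_2\log m+O_p(1)$ iterations after the warm start give an exact solution with a certificate of optimality. The leading constant does not depend on the dimension or the conditioning.

To our knowledge, neither the lower bound nor exact solution with this number of aggregated evaluations has been established in higher dimensions. The main tool for exact solution is a fluctuation bound that is centered at the random sample solution and contains no factor $\log m$.

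Section 2 states the problem and the standing assumptions. Sections 3, 4, and 5 prove the three results, and Section 5 also derives the resulting budget allocation. Section 6 verifies the assumptions in examples.

## 2 Problem Statement and Assumptions

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space, $X\subset\mathbb R^d$ a nonempty compact convex set, and $F:\mathbb R^d\times\Omega\to\mathbb R$ a random function. For an independent sample $\omega^1,\dots,\omega^m$ from $\mathbb P$, we consider

$$\mathbf P:\ \min_{x\in X}f(x)=\mathbb E[F(x,\omega)],\qquad \mathbf P_m:\ \min_{x\in X}f_m(x)=\frac1m\sum_{j=1}^mF(x,\omega^j).$$

The optimal values are $f^*$ and $f_m^*$, and $x_m^*$ is the optimal solution of $\mathbf P_m$ of least norm. The *optimization error* of $x\in X$ is $f_m(x)-f_m^*$.

**Assumption 1** *For every $\omega$, the function $F(\cdot,\omega)$ is convex and Lipschitz on $\mathbb R^d$ with a measurable constant $C(\omega)\ge1$. Moreover, $\mathbb E[e^{C/\beta}]<\infty$ for some $\beta>0$, and $\mathbb E[F(x,\omega)^2]<\infty$ for all $x$.*

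**Assumption 2** *$\mathbf P$ has an optimal solution $x^*$ near which $f$ has a Lipschitz Hessian, and $H=\nabla^2f(x^*)$ is positive definite.*

The solution $x^*$ is then unique, and it may lie on the boundary of $X$. We write $B(z,h)$ for an open Euclidean ball. We fix $U=B(x^*,2\rho)$ and $0<\lambda\le\Lambda$ such that, on a neighborhood of the closure of $U$, the Hessian is Lipschitz and has eigenvalues in $[\lambda,\Lambda]$.

Let $G(x,\omega)\in\partial F(x,\omega)$ be a measurable selection and $g_m(x)=\sum_jG(x,\omega^j)/m$. Then $\mathbb E[G(x,\omega)]=\nabla f(x)$ on $U$. We measure effort as in [13].

**Assumption 3** *An algorithm accesses the sample only through iterations. An iteration selects $x\in\mathbb R^d$, observes $f_m(x)$ and $g_m(x)$, and has effort $m$. Each selected point and the output are measurable functions of the earlier observations and of a random seed independent of the sample.*

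The seed may include an independent pilot sample. We charge for evaluations of a pilot at the same rate, one unit per scenario.

Throughout, $\ell=\log m$, and "whp" means with probability tending to one as $m\to\infty$. The letter $A$ denotes constants that do not depend on $m$ and may change from line to line. Inequalities are asserted for sufficiently large $m$.

**Proposition 1** *Suppose that Assumptions 1 and 2 hold. Then whp, for all $x,y\in U$, $u\in\partial f_m(x)$, and $v\in\partial f_m(y)$,*

$$m\|u-v-\nabla f(x)+\nabla f(y)\|\le A\ell^2\max\{1,m\|x-y\|\}^{1/2}.\tag{1}$$

**Proof.** Fix $z\in U$ and $h>0$. The function $R(y)=F(y,\omega)-F(z,\omega)-G(z,\omega)'(y-z)$ is convex and nonnegative. Let $V$ consist of the $2d$ points $z\pm2\sqrt d\,h e_i$, whose convex hull contains the closure of $B(z,2h)$.

Let $\|x-z\|\le h$ and $u\in\partial F(x,\omega)$. A step of length $h$ from $x$ along $u-G(z,\omega)\in\partial R(x)$ increases $R$ by at least $h\|u-G(z,\omega)\|$. Hence

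$$\|u-G(z,\omega)\|\le\Delta(z,h,\omega):=\min\Big\{2C(\omega),\ \frac1h\sum_{y\in V}R(y)\Big\}.$$

For small $h$, we have $\mathbb E[R(y)]\le2d\Lambda h^2$ on $V$. Therefore $\mathbb E[\Delta(z,h,\omega)]\le Ah$, and the bound $\Delta\le 2C$ extends this to all $h$.

Let $\tau=3\beta\ell$. Since $\mathbb P(C>\tau)\le Am^{-3}$, all $C(\omega^j)\le\tau$ whp, and $\mathbb E[C1\{C>\tau\}]\le Am^{-3/2}$. Take a $1/m$-net $Z\subset U$ with at most $Am^d$ points. For $z,\bar z\in Z$, consider

$$(G(z,\omega)-G(\bar z,\omega))1\{C\le\tau\}\quad\text{and}\quad\Delta(z,1/m,\omega)1\{C\le\tau\}.$$

Both are bounded in norm by $2\tau$. Their second moments are at most $A\tau\|z-\bar z\|$ and $A\tau/m$, respectively. Bernstein's inequality and a union bound show that whp, for all $z,\bar z\in Z$,

$$m\|g_m(z)-g_m(\bar z)-\nabla f(z)+\nabla f(\bar z)\|\le A\ell(m\|z-\bar z\|)^{1/2}+A\ell^2$$

and $\sum_j\Delta(z,1/m,\omega^j)\le A\ell^2$.

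Every $u\in\partial f_m(x)$ is an average of subgradients of the functions $F(\cdot,\omega^j)$. Thus $m\|u-g_m(z)\|\le A\ell^2$ when $\|x-z\|\le1/m$. Replacing $x$ and $y$ by nearest points of $Z$ gives (1). □

We record some consequences. By optimality, there is $v_m\in\partial f_m(x_m^*)$ with $v_m'(y-x_m^*)\ge0$ for all $y\in X$. By the uniform law of large numbers, $x_m^*\to x^*$ almost surely. When $x_m^*\in U$, the optimality conditions of the two problems give

$$\lambda\|x_m^*-x^*\|^2\le(\nabla f(x_m^*)-v_m)'(x_m^*-x^*).$$

Combining this with (1) and the central limit theorem for $g_m(x^*)$, we obtain whp

$$\sup_{x\in U,\ u\in\partial f_m(x)}\|u-\nabla f(x)\|\le A\ell^2m^{-1/2},\qquad\|x_m^*-x^*\|\le A\ell^2m^{-1/2}.\tag{2}$$

Next, let $x_m^*\in U$ and $y\in X\cap U$. Suppose that the left side of (1) is at most $D$ for all pairs of points on the segment from $x_m^*$ to $y$. Integrating $(g_m(\cdot)-v_m)'(y-x_m^*)$ along the segment yields

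$$f_m(y)-f_m^*\ge\Big(\frac\lambda2\|y-x_m^*\|-\frac Dm\Big)\|y-x_m^*\|.\tag{3}$$

By (1), (3), and convexity, whp for all $r\in[\ell^5,\rho m]$ and $y\in X$,

$$m\|y-x_m^*\|\ge r\quad\Longrightarrow\quad f_m(y)-f_m^*\ge\frac{\lambda r^2}{4m^2}.\tag{4}$$

## 3 Newton-Type Optimization Algorithm

The function $f_m$ need not have a useful Hessian, but that of $f$ can take its place. Given a symmetric positive definite matrix $\widehat H$, we define the *Newton step* from $x$ by

$$x^+=\arg\min_{y\in X}\Big\{g_m(x)'(y-x)+\tfrac12(y-x)'\widehat H(y-x)\Big\}.$$

It takes one iteration and satisfies

$$(g_m(x)+\widehat H(x^+-x))'(y-x^+)\ge0\quad\text{for all }y\in X.\tag{5}$$

Let $(\bar x,\bar v)$ be either $(x^*,\nabla f(x^*))$ or $(x_m^*,v_m)$. Suppose that the eigenvalues of $\widehat H$ are at least $\lambda/2$. Adding $\bar v'(x^+-\bar x)\ge0$ to (5) with $y=\bar x$ gives

$$\|x^+-\bar x\|\le\frac2\lambda\|g_m(x)-\bar v-\widehat H(x-\bar x)\|.\tag{6}$$

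In view of (1), a point at distance $r/m$ from $x_m^*$ should move to distance about $\sqrt r/m$, provided that $\widehat H$ is accurate. We call a random pair $(x_0,\widehat H)$, with $x_0\in X$ and $\widehat H$ symmetric positive definite, a *warm start* if whp

$$\|x_0-x^*\|\le\ell^3m^{-1/2},\qquad\|\widehat H-H\|\le m^{-3/10}.\tag{7}$$

The next proposition shows that one is available without knowledge of $f$.

**Proposition 2** *Suppose that Assumptions 1–3 hold. A warm start can be computed from any initial point in $X$ with at most $1.8(d+1)\log_2\log m$ iterations. It can also be computed from an independent pilot sample of size $\lceil m/\ell\rceil$ with total effort $o(m)$.*

**Proof.** Let $n_0=\lceil(\log\ell)^{1/2}\rceil$ and $h_0=n_0^{-1/5}$. Run $n_0$ iterations of the projected subgradient method with step size $n_0^{-1/2}$. The best point $y_0$ has optimization error $O_p(n_0^{-1/2})$; see Section 3.2 of [9]. By (2), and (4) with $r=mh_0/2$, we have $\|y_0-x^*\|\le h_0$ whp.

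Let $\widehat H(y,h)$ be the symmetric part of the matrix with columns $(g_m(y+he_i)-g_m(y))/h$. If it is not positive definite, replace it by the identity. By (1), whp

$$\|\widehat H(y,h)-H\|\le A\big(h+\ell^2(mh)^{-1/2}\big)\tag{8}$$

whenever $\|y-x^*\|\le h$ and $m^{-1/3}\le h\le h_0$.

Let $y_{k+1}$ be the Newton step from $y_k$ with matrix $\widehat H(y_k,h_k)$, and set $h_{k+1}=\max\{h_k^{3/2},m^{-1/4}\}$. If $\|y_k-x^*\|\le h_k$, then (2), (6), and (8) give

$$\|y_{k+1}-x^*\|\le A(h_k^2+\ell^2m^{-1/2})\le h_{k+1}.$$

Stop after the first step that uses $h_k=m^{-1/4}$. Call the result $x_0$, and set $\widehat H=\widehat H(x_0,m^{-1/3})$. Their errors are at most $A\ell^2m^{-1/2}$ and $A\ell^2m^{-1/3}$, which proves (7).

There are at most $\log_{3/2}\ell$ steps. The number of iterations is therefore at most $n_0+(d+1)(1+\log_{3/2}\ell)\le1.8(d+1)\log_2\ell$.

Applied to the pilot, the same procedure has errors at most $A\ell^{5/2}m^{-1/2}$ and $A\ell^{7/3}m^{-1/3}$, which also imply (7). Its effort is $O(m\log\ell/\ell)$. □

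**Theorem 1** *Suppose that Assumptions 1–3 hold. Let $(x_0,\widehat H)$ be a warm start and $x_{k+1}=x_k^+$. Then whp, simultaneously for all $n\ge1$,*

$$f_m(x_n)-f_m^*\le(\log m)^{12}\,m^{-2+2^{-n}}.$$

**Proof.** We work on the event where (1), (2), and (7) hold. Let $s_k=\ell^6m^{2^{-k-1}}$, so that $s_{k+1}=\ell^3\sqrt{s_k}\le s_k$.

Suppose that $x$ and $y$ are within $r/m$ of $x_m^*$, where $1\le r\le s_0$. On the segment between them, $\|\nabla^2f-\widehat H\|\le2m^{-3/10}$. Hence

$$m\|\nabla f(x)-\nabla f(y)-\widehat H(x-y)\|\le4m^{-3/10}r\le\sqrt r.\tag{9}$$

For $r=s_k$, (1) and (9) show that all $u\in\partial f_m(x)$ and $v\in\partial f_m(y)$ satisfy

$$m\|u-v-\widehat H(x-y)\|\le A\ell^2\sqrt{s_k}=As_{k+1}/\ell.\tag{10}$$

Since $m\|x_0-x_m^*\|\le s_0$, induction with (6) and (10) gives $m\|x_k-x_m^*\|\le s_k$ for every $k$. By convexity, (5), and (10),

$$\begin{aligned}f_m(x_n)-f_m^*&\le g_m(x_n)'(x_n-x_m^*)\\&\le\big(g_m(x_n)-g_m(x_{n-1})-\widehat H(x_n-x_{n-1})\big)'(x_n-x_m^*)\le s_n^2/m^2.\end{aligned}$$

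This is the asserted bound. □

Apart from logarithms, the first three iterations have errors $m^{-3/2}$, $m^{-7/4}$, and $m^{-15/8}$. No structure of $F$ is needed beyond Assumption 1. The gains diminish quickly, and we show next that this cannot be avoided.

## 4 Arbitrary Optimization Algorithm

In this section the algorithm is restricted only by Assumption 3. In particular, it may depend on $F$, $X$, $\mathbb P$, and $m$. We consider random functions with one kink.

**Assumption 4** *The scenario is $\omega=(a,b)\in\mathbb R^d\times\mathbb R$ and, for fixed $w\in\mathbb R^d$ and $\vartheta\in\mathbb R$,*

$$F(x,\omega)=w'x+\vartheta(b-a'x)+\max\{0,b-a'x\},\qquad G(x,\omega)=w-(\vartheta+1\{b>a'x\})a.$$

*There are a unit vector $\zeta$ and constants $\gamma,s,M_0>0$ such that:*

*(i) If $x\in X$ is sufficiently close to $x^*$, then $x+t\zeta\in X$ for all sufficiently small $|t|$.*

*(ii) $\mathbb P\ge\gamma\mathbb Q$ for a probability measure $\mathbb Q$ under which $b-a'x^*$ is uniform on $[-s,s]$ and independent of $a$.*

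*(iii) Under $\mathbb Q$, almost surely $\|a\|\le M_0$ and $a'\zeta\ge1/M_0$. Moreover, $\mathbb Q(|a'u|\le t)\le M_0t$ for all unit vectors $u$ and all $t>0$.*

Part (i) holds when $x^*$ is interior or one variable is locally unconstrained. Parts (ii) and (iii) require that some fraction of the kinks be spread out in position and direction.

The idea of the lower bound is as follows. At a point whose distance from all earlier iterates is $r/m$, about $r$ kinks can be moved across the point without crossing an earlier iterate. Such moves alter the observed function values, so we compensate by moving other kinks in the opposite direction. The algorithm cannot detect the combined move, which changes $mg_m$ at the new point by about $\sqrt r$.

We denote the points generated by the algorithm by $x_0,\dots,x_n$. It evaluates the first $n$ of them and returns $x_n\in X$.

**Proposition 3** *Suppose that Assumptions 1–4 hold. Let $0\le k\le\min\{n,\log_2\ell\}$ and $r\in[\ell^6,m]$ be deterministic. Let $E$ be the event that $\|x_k-x^*\|\le1/\ell$ and $m\|x_k-x_i\|\ge r$ for all $i<k$. Then*

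$$\Pr\big(E\text{ and }m|\zeta'g_m(x_k)|\le\sqrt r/\ell^2\big)\le A/\ell,$$

*where $A$ does not depend on $k$, $r$, or the algorithm.*

**Proof.** By Assumption 4(ii), we may generate each scenario from $\mathbb Q$ with probability $\gamma$ and from another distribution otherwise. We mark scenarios of the first kind as *regular*. Set $\delta=r/(m\ell)$.

*Four cells.* On $E$, we have $\mathbb Q(|a'(x_k-x_i)|\le3\delta)\le3M_0/\ell$ for each $i<k$. These probabilities sum to at most $1/2$. Since $2^k\le\ell$, there is a sign vector $\sigma\in\{-1,1\}^k$ for which

$$S=\{a:\ \sigma_i\,a'(x_k-x_i)>3\delta\text{ for all }i<k\}$$

has $\mathbb Q$-probability at least $1/(2\ell)$. We take the first such $\sigma$ in a fixed ordering, so that $S$ is a function of $x_0,\dots,x_k$.

A regular scenario with $a\in S$ belongs to cell 1, 2, 3, or 4 if $b-a'x_k$ lies in $(-\delta,0]$, $(0,\delta]$, $(\delta,2\delta]$, or $(2\delta,3\delta]$, respectively. On $E$, these values of $b$ satisfy $|b-a'x^*|\le(3+M_0)/\ell<s$. Viewed as fixed sets of marked scenarios, the cells therefore have a common probability $q$, with

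$$mq\ge\frac{\gamma r}{4s\ell^2}\ge4\ell^3.\tag{11}$$

The cells depend on the sample, so we use the relative Vapnik–Chervonenkis inequalities (Theorem 5.1 of [3]). Suppose that a class of sets picks out at most $\Pi$ subsets of any $2m$ points. Then, with probability at least $1-8\Pi e^{-y/4}$, the actual count $N$ and the expected count $\bar N$ of every set in the class satisfy $|N-\bar N|^2\le y\max\{N,\bar N\}$.

A cell consists of the regular scenarios in an intersection of $k+2$ half-spaces of $\mathbb R^{d+1}$. For the class of all such sets, $\Pi\le(2m+1)^{(d+2)(k+2)}$. Take $y=\ell^3$. By (11), outside an event of probability at most $1/\ell$,

$$\text{each of the four cells contains between }mq/2\text{ and }2mq\text{ sample points}\tag{12}$$

whenever $E$ occurs.

*Indistinguishable samples.* Condition on the seed, the marks, all $a^j$, the nonregular $b^j$, and the residues modulo $\delta$ of the regular $b^j$. The sample is then uniformly distributed on a finite set.

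For a sample in $E$, let $T_1$ index the points in cells 1 and 2, let $T_2$ index those in cells 3 and 4, and let $T=T_1\cup T_2$. For $j\in T$, write $b^j=\bar b^j+\delta\varepsilon_j$, where $\varepsilon_j=1$ in cells 2 and 4 and $\varepsilon_j=0$ in cells 1 and 3.

Replace $(\varepsilon_j)_{j\in T}$ by any zero-one vector with the same sum. For $i<k$ and $j\in T$, the residual of scenario $j$ at $x_i$ has strict sign $\sigma_i$ both before and after the replacement. Thus $g_m(x_i)$ is unchanged. The value $f_m(x_i)$ depends on $(b^j)_{j\in T}$ only through its sum, so it is unchanged as well.

By induction on $i$, the algorithm generates the same points $x_0,\dots,x_k$. The new sample is therefore in $E$ and has the same $S$, $T_1$, $T_2$, and $\bar b^j$. These replacements partition $E$ into classes. Within a class, $\varepsilon$ is uniform among the zero-one vectors with a given sum $I$.

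*Anticoncentration.* Consider a class containing a sample that satisfies (12). On this class, $Y=\sum_{j\in T_1}\varepsilon_j$ is hypergeometric, with variance

$$\frac{|T_1|\,|T_2|\,I\,(|T|-I)}{|T|^2(|T|-1)}\ge\frac{(mq)^4}{(8mq)^3}=\frac{mq}{512}.$$

The hypergeometric distribution is log-concave. Every atom of a log-concave distribution on the integers is at most the reciprocal of its standard deviation (Theorem 1.1 of [2]). By (11), every atom of $Y$ is at most $A\ell/\sqrt r$.

Within the class,

$$m\zeta'g_m(x_k)=\text{constant}-\sum_{j\in T_1}(\zeta'a^j)\varepsilon_j.$$

We can generate $(\varepsilon_j)_{j\in T_1}$ by ordering $T_1$ uniformly at random, independently of $Y$, and assigning ones to the first $Y$ indices. For a given ordering, the last sum grows by at least $1/M_0$ with each unit increase of $Y$. At most $1+2M_0\sqrt r/\ell^2$ values of $Y$ are therefore compatible with $m|\zeta'g_m(x_k)|\le\sqrt r/\ell^2$. The conditional probability of that event is at most

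$$\big(1+2M_0\sqrt r/\ell^2\big)A\ell/\sqrt r\le A/\ell.$$

The classes in which no sample satisfies (12) have total probability at most $1/\ell$. □

**Theorem 2** *Suppose that Assumptions 1–4 hold and*

$$0\le n\le\log_2\log m-\log_2\log\log m-5.$$

*Then the output $x_n$ of any algorithm that uses $n$ iterations satisfies*

$$f_m(x_n)-f_m^*\ge(\log m)^{-17}\,m^{-2+2^{-n}}$$

*with probability tending to one, uniformly in $n$ and the algorithm.*

**Proof.** Let $r_k=\ell^{-8}m^{2^{-k-1}}$ for $k=-1,0,\dots,n$. The restriction on $n$ gives $r_k\ge\ell^5$. Moreover, $r_{k-1}=\ell^8r_k^2\ge2r_k$.

Consider the event on which (1), (2), and (4) hold. It does not depend on the algorithm, and its probability tends to one. On this event, Assumption 4(i) gives $\zeta'v_m=0$.

Suppose that $k\in\{0,\dots,n\}$ is the first index with $m\|x_k-x_m^*\|\le r_k$. Then $\|x_k-x^*\|\le1/\ell$ and

$$m\|x_k-x_i\|\ge r_i-r_k\ge r_{k-1}/2\quad\text{for all }i<k.$$

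By (1),

$$m|\zeta'g_m(x_k)|\le m\|g_m(x_k)-v_m\|\le\Lambda r_k+A\ell^2\sqrt{r_k}\le\ell r_k\le\frac{(r_{k-1}/2)^{1/2}}{\ell^2}.$$

By Proposition 3 with $r=r_{k-1}/2$, these inequalities hold together with probability at most $A/\ell$. Since $(n+1)/\ell\to0$, whp no such index exists. In particular, $m\|x_n-x_m^*\|>r_n$, and (4) completes the proof. □

The exponent in Theorem 1 is thus optimal for every individual program that satisfies Assumptions 1, 2, and 4. The proof is unchanged if each iteration also reveals all $m$ scenario subgradients, since the replacements preserve them at the earlier iterates. It does use the fact that function values are aggregated.

## 5 Finitely Convergent Optimization Algorithm

We now suppose that the random function is piecewise linear, so that $\mathbf P_m$ can be solved exactly.

**Assumption 5** *For a fixed $K$, $F(x,\omega)=\max_{i\le K}\{a_i(\omega)'x+b_i(\omega)\}$ with measurable coefficients and $\|a_i\|\le C$. The selection $G(x,\omega)$ is the slope of the first active piece. There is $M>0$ such that every ball $B(z,h)\subset U$ satisfies*

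$$\mathbb E\big[C(\omega)^2\,1\{F(\cdot,\omega)\text{ is not affine on }B(z,h)\}\big]\le Mh.$$

The last condition is what we mean by diffuse kinks. A fixed ball of radius $O(1/m)$ then meets $O_p(1)$ kinks, so a cutting plane method should finish quickly there. However, Proposition 1 loses powers of $\log m$, and the relevant ball is centered at the random point $x_m^*$. The next proposition removes both obstacles. Its proof shows that $x_m^*$ cannot favor the places where the sample is atypical, because resampling the kinks in a small ball moves the solution by only a constant multiple of the radius.

Let $\varphi(r)=\sqrt r\,(1+\log r)^2$ for $r\ge1$.

**Proposition 4** *Suppose that Assumptions 1, 2, and 5 hold. For every $\epsilon>0$ there is $\bar r\ge1$ such that, for all large $m$, the following hold with probability at least $1-\epsilon$, simultaneously for all $r\in[\bar r,m^{3/4}]$.*

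*(i) The left side of (1) is at most $\varphi(4r)$ whenever $x$ and $y$ are within $r/m$ of $x_m^*$.*

*(ii) At most $8Mr$ of the functions $F(\cdot,\omega^j)$ fail to be affine on $B(x_m^*,r/m)$.*

*(iii) Every optimal solution of $\mathbf P_m$ is within $\bar r/m$ of $x_m^*$.*

**Proof.** *A fixed ball.* Let $B=B(z,h)\subset U$. Call a scenario *local* if its function is not affine on $B$. The *local data* are the indices and values of the local sample points. Let $W(B)$ be the sum of $C(\omega^j)$ over these points. Let $D(B)$ be the supremum of the left side of (1) over $x,y\in B$ and all subgradients.

Both quantities depend only on the local data, since every other scenario has the same slope throughout $B$. By Assumption 5, the mean and the variance of $W(B)$ are at most $Mmh$.

As $f_m$ is piecewise linear, $D(B)$ is unchanged if we restrict to rational $x,y$ and to $u=g_m(x)$, $v=g_m(y)$. Each coordinate of $G(x,\omega)1\{\omega\text{ local}\}$ is a sum of $K$ terms $\xi_i(\omega)1\{\omega\in S_{i,x}\}$. Here $\mathbb E[\xi_i^2]\le Mh$, and $S_{i,x}$ is an intersection of $K-1$ half-spaces in the space of coefficients.

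For a countable class $\mathcal S$ of finite Vapnik–Chervonenkis dimension, Theorems 2.6.7 and 2.14.1 of [15] give

$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_{j=1}^m\big((\xi1_S)(\omega^j)-\mathbb E[\xi1_S]\big)\Big|\le A\big(m\mathbb E[\xi^2]\big)^{1/2},$$

where $A$ depends only on that dimension. Hence $\mathbb E[D(B)]\le A\sqrt{mh}$.

*Good balls.* Let $\mu=\mathbb E[C]$, $\kappa=2M(1+4\mu)$, and $\bar\rho=\min\{\rho,1/\kappa\}$. Fix a power of two $L\ge\max\{2,32\kappa/\lambda\}$. Take $\bar r$ so large that

$$\varphi(Lr)<\lambda Lr/16\quad\text{and}\quad\varphi(4r)<\lambda r/2\qquad\text{for all }r\ge\bar r.\tag{13}$$

For $h\le\bar\rho$, let $Z_h$ be a maximal $h/4$-separated subset of $X\cap B(x^*,\rho)$. A *scale* is a number $h=2^i/m\le\bar\rho$, with $i$ an integer and $2^i\ge\bar r$. For a scale $h$ and $z\in Z_h$, we call $B=B(z,h)$ *good* if

- $D(B)\le\varphi(mh)$, and
- $W(B(\bar z,h/L))\le2Mmh/L$ for every $\bar z\in Z_{h/L}$ with $B(\bar z,h/L)\subset B$.

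Goodness depends only on the local data of $B$. There are at most $(8L+1)^d$ relevant points $\bar z$, so the inequalities of Markov and Chebyshev give

$$\Pr(B(z,h)\text{ is not good})\le\frac A{(1+\log(mh))^2},\tag{14}$$

with $A$ independent of $\bar r$.

The event $E_0$ that $x_m^*\in B(x^*,\rho)$ and $\sum_jC(\omega^j)\le2\mu m$ holds whp. On $E_0$, let $z_h$ be the point of $Z_h$ nearest to $x_m^*$, with ties broken by a fixed rule. We say that scale $h$ is good if $B(z_h,h)$ is. The scales exceeding $\bar\rho/L$ involve a bounded number of balls, so by (14) they are all good whp.

*Resampling.* Fix a scale $h\le\bar\rho/L$ and $z\in Z_h$, and let $B=B(z,h)$. Let $T_z$ be the event that $E_0$ holds, $z_h=z$, scale $h$ is not good, and scale $Lh$ is good.

Replace each local sample point of $B$ by an independent draw from $\mathbb P$ conditioned on being nonlocal, and keep the other points. The resulting sample $\tilde\omega^1,\dots,\tilde\omega^m$ is independent of the local data. Let $\tilde f$ be its sample average, and let $\widetilde W$ be the sum of $C$ over the new draws. On the event

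$$J=\{W(B)+\widetilde W\le\kappa mh\},$$

the function $\tilde f-f_m$ is Lipschitz with constant $\kappa h$.

Let $V_z$ be the event that $\sum_jC(\tilde\omega^j)\le3\mu m$ and that some $x\in X$ with $\|x-z\|\le h/4$ satisfies

$$\tilde f(y)>\tilde f(x)+\kappa h\|y-x\|\quad\text{for all }y\in X\text{ with }\|y-x\|=Lh/4.$$

This event is independent of the local data. We claim that

$$\Pr(T_z)\le2\Pr(V_z)\Pr(B\text{ is not good}),\qquad\Pr(V_z)\le2\Pr(\|x_m^*-z\|\le Lh/2).\tag{15}$$

For the first inequality, suppose that $T_z$ occurs. Since $B\subset B(z_{Lh},Lh)$ and the latter ball is good, $W(B)\le2Mmh$. A scenario is local with probability at most $Mh\le1/2$. Given the original sample, the mean of $\widetilde W$ is therefore at most $2\mu W(B)$, and $J$ has conditional probability at least $1/2$.

By (3), (13), and the goodness of scale $Lh$, every $y\in X$ at distance $Lh/4$ from $x_m^*$ satisfies

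$$f_m(y)-f_m^*>\frac{\lambda Lh}{16}\|y-x_m^*\|\ge2\kappa h\|y-x_m^*\|.$$

On $T_z\cap J$ we also have $\sum_jC(\tilde\omega^j)\le2\mu m+\kappa mh\le3\mu m$. Thus $T_z\cap J$ implies $V_z$, with $x=x_m^*$, and it implies that $B$ is not good. Independence gives the first inequality in (15).

For the second inequality, condition on the modified sample. On $V_z$, the conditional mean of $W(B)+\widetilde W$ is at most $Mmh+3\mu Mmh\le\kappa mh/2$. Hence $\Pr(V_z\cap J)\ge\Pr(V_z)/2$. On $V_z\cap J$, we have $f_m(y)>f_m(x)$ for every $y\in X$ at distance $Lh/4$ from $x$. Convexity forces $\|x_m^*-x\|\le Lh/4$, and therefore $\|x_m^*-z\|\le Lh/2$.

*Summation.* At most $(4L+1)^d$ points of $Z_h$ lie within $Lh/2$ of any given point. By (14) and (15),

$$\sum_{z\in Z_h}\Pr(T_z)\le\frac A{(1+\log(mh))^2}.$$

The sum of these bounds over all scales is at most $\epsilon/2$ if $\bar r$ is large. If $E_0$ holds and some scale is not good, then the largest such scale either exceeds $\bar\rho/L$ or produces one of the events $T_z$. Thus, with probability at least $1-\epsilon$, $E_0$ holds and all scales are good.

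Given $r$, choose the scale $h$ with $2r\le mh<4r$. The ball $B(z_h,h)$ contains all points within $r/m$ of $x_m^*$. Goodness of scale $h$ gives (i). Goodness of scale $Lh$ gives (ii), since $C\ge1$. Finally, (i), (3), and (13) show that $f_m>f_m^*$ at the points of $X$ at distance $\bar r/m$ from $x_m^*$. Convexity yields (iii). □

We use the following algorithm.

1. From a warm start, take $n_1=\lceil\log_2\log m\rceil$ Newton steps, and set $y=x_{n_1}$.
2. For $i=0,1,\dots$, minimize $f_m$ over $X_i=\{x\in X:\|x-y\|\le2^i/m\}$ by Kelley's method [7]. That is, start with the cut at $y$, repeatedly evaluate a minimizer over $X_i$ of the maximum of the cuts, and add the new cut. End the stage when the evaluated value of $f_m$ equals the minimum of the model.
3. Stop when a stage ends at a point of the open ball $B(y,2^i/m)$, and return that point.

The returned point is a local minimizer of $f_m$ on $X$. By convexity it is optimal for $\mathbf P_m$, and the cuts certify this.

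**Theorem 3** *Suppose that Assumptions 1, 2, 3, and 5 hold. For every $\epsilon>0$ there is a constant $N_\epsilon$ such that, for all large $m$ and with probability at least $1-\epsilon$, the algorithm returns an optimal solution of $\mathbf P_m$ within*

$$\log_2\log m+N_\epsilon$$

*iterations after the warm start.*

**Proof.** We work on the intersection of the event in the proof of Theorem 1 and the event of Proposition 4 for $\epsilon/2$. Constants may now depend on $\epsilon$.

Let $R_k=\max\{\bar r,m\|x_k-x_m^*\|\}$. The proof of Theorem 1 shows that $R_k\le s_0\le m^{3/4}$. By (6), (9), and Proposition 4(i), $R_{k+1}\le A\varphi(R_k)$. Hence $t_k=\log R_k$ satisfies

$$t_{k+1}\le\psi(t_k),\qquad\psi(t)=t/2+2\log(1+t)+\log A.$$

Let $\chi(u)=u+\sqrt u$. Since $1/\sqrt2>1/2$, there is $u_0\ge1$ such that $\psi(\chi(u))\le\chi(u/2)$ for all $u\ge u_0$. Both functions are increasing and $t_0\le\ell$, so induction gives

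$$t_k\le\chi\big(\max\{u_0,2^{-k}\ell\}\big).$$

Thus $R_{n_1}\le\bar R:=e^{\chi(u_0)}$, a constant.

By Proposition 4(iii), every optimal solution of $\mathbf P_m$ is within $2\bar R/m$ of $y$. The algorithm therefore stops no later than the first stage with $2^i>2\bar R$. All points evaluated in these stages lie in $B(x_m^*,6\bar R/m)$.

By Proposition 4(ii), all but $48M\bar R$ of the scenario functions are affine on this ball. A cut is an average of one affine piece from each scenario, so at most $K^{48M\bar R}$ different cuts can arise. Each evaluation that does not end its stage produces a cut that is new to that stage. The number of stages and the length of each are therefore bounded by constants. □

Without a pilot, Proposition 2 and Theorem 3 give a total of at most $(2d+3)\log_2\log m$ iterations whp, from any initial point. With a pilot, the leading constant is one, and we obtain a sharp threshold for the allocation of a computing budget $c$.

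**Theorem 4** *Suppose that Assumptions 1–3 hold, and let $m=m(c)=\lfloor c/(\alpha\log_2\log c)\rfloor$ with $\alpha>0$.*

*(i) If $\alpha>1$ and Assumption 5 holds, then the algorithm with an independent pilot solves $\mathbf P_m$ exactly within total effort $c$, with probability tending to one. Its returned value $V_c$, defined arbitrarily if the budget runs out, satisfies*

$$\Big(\frac c{\alpha\log_2\log c}\Big)^{1/2}(V_c-f^*)\Rightarrow N\big(0,\operatorname{Var}[F(x^*,\omega)]\big).$$

*(ii) If $\alpha<1$ and Assumption 4 holds, then every algorithm with effort at most $c$ returns an optimal solution of $\mathbf P_m$ with probability tending to zero.*

**Proof.** The budget allows $(\alpha+o(1))\log_2\log m$ iterations, and the pilot has effort $o(m)$. In case (i), Theorem 3 shows that $V_c=f_m^*$ whp. By Theorem 5.7 of [14], $\sqrt m(f_m^*-f^*)$ has the stated normal limit when $X$ is compact, the solution is unique, and $F$ and its Lipschitz constant are square integrable.

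In case (ii), the number of iterations is eventually within the range of Theorem 2. The optimization error is therefore positive whp. □

## 6 Examples

### 6.1 Conditional Value-at-Risk

We return to the portfolio instance in Section 6.1 of [13]. Suppose that $d$ instruments have a normal return vector $\xi$ with nonsingular covariance matrix, as is almost surely the case for the random data used there. We eliminate the last holding through the budget equation. The variables are then the holdings $x_1,\dots,x_{d-1}$ and the auxiliary variable $x_d$. We restrict $x_d$ to a compact interval whose interior contains the value-at-risk of every feasible portfolio. At probability level $t$,

$$F(x,\omega)=x_d+\max\{0,b-a'x\},\qquad a=\frac{(\xi_1-\xi_d,\dots,\xi_{d-1}-\xi_d,1)'}{1-t},\qquad b=\frac{-\xi_d}{1-t}.$$

Assumption 1 holds with $C=1+\|a\|$. Given $a$, the variable $b$ is normal with a fixed positive variance. Its density $p(\cdot\mid a)$ is therefore positive, and it is bounded and Lipschitz uniformly in $a$. It follows that

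$$\nabla^2f(x)=\mathbb E[aa'\,p(a'x\mid a)]$$

is Lipschitz and positive definite, which gives Assumption 2. A kink meets $B(z,h)$ only if $|b-a'z|\le h\|a\|$. This event has conditional probability at most $Ah\|a\|$, which gives Assumption 5.

For Assumption 4, take $\zeta=e_d$ and $s=1$, and let $(a_1,\dots,a_{d-1})$ be uniform on $[-1,1]^{d-1}$ under $\mathbb Q$. Part (ii) holds because a nondegenerate normal density is bounded below on compact sets. For part (iii), let $u$ be a unit vector. If $|u_i|\ge1/(4d)$ for some $i<d$, then $a'u$ has density at most $2d$ under $\mathbb Q$. Otherwise $|a'u|\ge1/2$.

All four theorems thus apply. Under Assumption 3, the largest sample for which this problem can be solved exactly with budget $c$ has size $(1+o(1))c/\log_2\log c$.

### 6.2 Two-Stage Linear Programs

With fixed complete recourse, deterministic costs and technology matrix $T$, and a square integrable right-hand side $\xi$, we have

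$$F(x,\xi)=w'x+\max_{i\le K}\pi_i'(\xi-Tx),$$

where the $\pi_i$ are the vertices of the dual feasible set, assumed nonempty. Assumption 1 holds with constant $C$. If $F$ is not affine on $B(z,h)$, then two pieces with different slopes agree somewhere in that ball. For that pair,

$$|(\pi_i-\pi_j)'(\xi-Tz)|\le h\|T'(\pi_i-\pi_j)\|.$$

Assumption 5 therefore holds if every nonzero linear function of $\xi$ has a bounded density. If Assumption 2 also holds, then after the warm start $\log_2\log m+O_p(1)$ aggregated optimality cuts suffice to solve $\mathbf P_m$.

## 7 Conclusions

For convex programs with a smooth, locally strongly convex expectation, the sample average problem admits an optimization error of $m^{-2+2^{-n}}$, up to logarithms, after a warm start and $n$ iterations. Piecewise linear problems with diffuse kinks can be solved exactly in $\log_2\log m+O_p(1)$ iterations. They therefore attain the overall rate $(c/\log\log c)^{-1/2}$ that [13] obtains for superlinear algorithms, without smoothing and whp with no optimization error. For nondegenerate hinge functions, the exponent and the leading term of the iteration count are optimal among algorithms that observe sample averages.

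The upper and lower bounds on the iteration count differ by $\log_2\log\log m+O_p(1)$, and we have not closed this gap. The results are asymptotic for a fixed program, and the additive constant in Theorem 3 may grow rapidly with the dimension.

## References

[1] R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37:577–580, 1966.

[2] S. G. Bobkov, A. Marsiglietti, and J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. *Combinatorics, Probability and Computing*, 31:54–72, 2022.

[3] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[4] X. Chen, O. Fu, J. Tu, and Y. Zhang. Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534, 2026.

[5] X. Chen, W. Liu, and Y. Zhang. Quantile regression under memory constraint. *Annals of Statistics*, 47:3244–3273, 2019.

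[6] J. Jurečková and M. Malý. The asymptotics for studentized k-step M-estimators of location. *Sequential Analysis*, 14:229–245, 1995.

[7] J. E. Kelley. The cutting-plane method for solving convex programs. *J. Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

[8] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 19:1574–1609, 2009.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] R. Pasupathy and Y. Song. Adaptive sequential SAA for solving two-stage stochastic linear programs. arXiv:2012.03761, 2020.

[11] Y. Perl, A. Itai, and H. Avni. Interpolation search—a log log N search. *Communications of the ACM*, 21:550–553, 1978.

[12] S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators. *Statistical Science*, 12:279–300, 1997.

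[13] J. O. Royset and R. Szechtman. Optimal budget allocation for sample average approximation. Manuscript, Naval Postgraduate School, June 2011. Revised version in *Operations Research*, 61:762–776, 2013.

[14] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] D. E. Willard. Searching unindexed and nonuniformly generated files in log log N time. *SIAM J. Computing*, 14:1013–1029, 1985.

[17] A. C. Yao and F. F. Yao. The complexity of searching an ordered random table. In *Proceedings of the 17th Annual Symposium on Foundations of Computer Science*, pages 173–177, 1976.

[18] E. Zemel. An O(n) algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters*, 18:123–128, 1984.
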